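# Tight Complexity of Hybrid-Order Split Learning with Convex Objectives and Backprop-Free Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid-order split learning, the server runs backpropagation while the $d$ client parameters are trained from scalar measurements. Standard analyses multiply the first-order cost by $d$. We determine the optimal cost, up to logarithmic factors, for Lipschitz convex objectives with exact evaluations and an arbitrarily large server. With loss differences, or with the probes of HO-SFL, accuracy $\varepsilon$ costs $\tilde\Theta(\min\{d/\varepsilon^2,\ d^{3/2}/\varepsilon+1/\varepsilon^2\})$ calls. The zeroth-order slowdown is therefore temporary: a new algorithm reaches the first-order rate after about $d^3$ calls, and no randomized algorithm does so earlier. The term $d^{3/2}/\varepsilon$ can exceed the combined cost of the two blocks trained separately. We then show that averaging the server's Lagrange multipliers before probing removes this term, giving the optimal cost $\tilde\Theta(1/\varepsilon^2+d\min\{d,1/\varepsilon^2\})$.

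## 1 Introduction

Edge devices often have enough memory to run part of a model but not to backpropagate through it. Hybrid-Order Split Federated Learning (HO-SFL; Chen et al., 2026) addresses this by lifting the cut-layer activation into a constraint. The server computes its own gradient and a Lagrange multiplier $\lambda$. The client uses forward passes to measure how $\lambda^\top f$ responds to perturbations, where $f$ is its output.

Chen et al. show that the resulting zeroth-order (ZO) penalty involves only the client dimension $d$. The penalty still multiplies the whole training cost, at every accuracy. This leaves a basic question:

*Must the client dimension multiply the cost of training the server, or can it be paid for once?*

With noisy or nonconvex losses, a factor $d$ can already be forced by a client that is trained alone from function values (Duchi et al., 2015; Xia and Yuan, 2026). We therefore study exact convex losses, where the question concerns the coupling of the two blocks. Here a client alone needs $\tilde O(d^2)$ values, and a large server alone needs $\Theta(\varepsilon^{-2})$ subgradients. For the joint problem, the best bound we know of is $O(d/\varepsilon^2)$.

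The answer is in general neither the product nor the sum. The table gives the number of calls up to logarithms, for unit radii and Lipschitz constants.

| Accuracy | Previous upper bound | Optimal with loss differences or HO-SFL probes | Optimal with averaged multipliers |
|---|---|---|---|
| $\varepsilon\ge d^{-1/2}$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| $d^{-3/2}\le\varepsilon\le d^{-1/2}$ | $d/\varepsilon^2$ | $d^{3/2}/\varepsilon$ | $d^2+1/\varepsilon^2$ |
| $\varepsilon\le d^{-3/2}$ | $d/\varepsilon^2$ | $1/\varepsilon^2$ | $1/\varepsilon^2$ |

We make three contributions.

- We propose **HO-Audit**, which uses only loss values and server subgradients. Its leading term is $O(\varepsilon^{-2})$, with no dimension factor and no logarithm.
- We prove a matching lower bound for all randomized algorithms. The term $d^{3/2}/\varepsilon$ is necessary even for a linear client.
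- We propose **HO-Average**, which attains the sum of the two separate complexities, up to logarithms. Thus the Lagrangian interface of HO-SFL, used with averaging, is stronger than loss differences by a factor of up to about $\sqrt d$.

## 2 Related Work

### 2.1 Hybrid-Order Split Learning

HO-SFL, HERON-SFL (Kou et al., 2026), HOSL (Lnu et al., 2026) and Split-FG (Qin and Huang, 2026) combine an exactly differentiated head with random-direction estimates for the remaining layers. These works analyze particular nonconvex training methods. Their guarantees retain a client-dimension factor or assume low effective rank.

### 2.2 Zeroth-Order Convex Optimization

Random directions give $O(d/\varepsilon^2)$ evaluations (Duchi et al., 2015; Shamir, 2017). Localization methods give $\tilde O(d^2)$ (Protasov, 1996; Lee et al., 2018). Kerger (2026) proved a near-quadratic lower bound for deterministic algorithms, and Zhang et al. (2026) obtained near-optimal bounds for randomized ones. Both use maxima of linear functions. The client-only term in our lower bounds is theirs, and we rederive it along the way.

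### 2.3 Optimization with Mixed Oracles

Gladin et al. (2021) nest first-order and ZO methods for smooth problems, and their evaluation counts are products of the block complexities. Kovalev et al. (2022) separate the block gradient complexities of smooth strongly convex problems. Fomin and Gasnikov (2026) avoid accurate inner solves in saddle-point problems with a low-dimensional block. Dorn et al. (2026) prove mixed-oracle lower bounds for saddle-point problems and leave sharp coupling-dependent bounds open. We determine the cost of coupling for nonsmooth minimization.

## 3 Methodology

### 3.1 System Model

Write $\theta=(x,y)$ for the client parameters $x\in\mathbb R^d$ and the server parameters $y\in\mathbb R^{d_s}$. Let $f(x)$ collect the cut-layer activations of all training samples. We minimize
$$F(x,y)=h(f(x),y)$$
over $X\times Y$, where $X$ and $Y$ are Euclidean balls about the origin with radii $R_c$ and $R_s$. Two kinds of call are available, at arbitrary points and at unit cost.

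- A **server call** at $(x,y)$ returns $F(x,y)$, a subgradient $v\in\partial_yF(x,y)$, and a multiplier $\lambda$, the activation gradient.
- A **probe** $(\lambda',x')$ returns the scalar $\langle\lambda',f(x')\rangle$. With several clients, each uploads its share of this sum.

We compare three increasingly strong forms of feedback.

1. **Value feedback** uses only $F$ and $v$.
2. **Plain feedback** also reveals $\lambda$ and allows probes with a multiplier returned by an earlier server call, as in HO-SFL.
3. **Averaged feedback** also allows probes with convex combinations of such multipliers.

### 3.2 Theoretical Motivation: The Cost of a Lifted Constraint

Take a linear client $f(x)=Ax$ with Gaussian rows $a_1,\dots,a_n$. Lift the problem of minimizing its mean activation, and enforce consistency by an exact penalty:
$$F_A(x,y)=\max_{i\le n}\big(\langle a_i,x\rangle-y_i\big)+\frac1n\sum_{i=1}^n y_i. \tag{1}$$
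The best client direction is opposite to the mean row. Each server call or plain probe measures a single row, so finding this direction takes about $nd$ calls.

For $n\ge d$, the optimal value has magnitude about $\sqrt{d/n}$, and the choice $y=Ax$ has norm about $\sqrt n$. The relative accuracy is thus $\varepsilon\approx\sqrt d/n$, which gives $nd\approx d^{3/2}/\varepsilon$. An averaged multiplier avoids this cost by measuring many rows at once.

### 3.3 The Proposed Algorithms

Let $G_c$ and $G_s$ be the Lipschitz constants in the two blocks, and put
$$r_c=\frac{G_cR_c}{\varepsilon},\qquad r_s=\frac{G_sR_s}{\varepsilon},\qquad \ell=\log(d+8r_c),\qquad \nu=d\ell .$$
For the algorithms, rescale so that $R_c=R_s=G_s=1$. Then $\varepsilon=1/r_s$ and $G_c=r_c\varepsilon$.

**Server State.** The server keeps a compact convex set $K$, initially $X\times Y$, and a vector $S$, initially $0$. They define
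$$\Phi(x)=\min_{y:\,(x,y)\in K}\Big\{\frac\nu2\|y\|^2+\langle S,(x,y)\rangle\Big\},\qquad Z=\frac1{\operatorname{vol}X}\int e^{-\Phi(x)}dx,$$
with $\Phi(x)=\infty$ if no $y$ is feasible. Let $y(x)$ be the minimizer and $\theta(x)=(x,y(x))$. Under the log-concave density $\pi\propto e^{-\Phi}$, set
$$\bar\theta=(\bar x,\bar y)=\mathbb E_\pi\theta(x),\qquad \Sigma=\operatorname{Cov}_\pi(x),\qquad s(x)=\Sigma^{-1/2}(x-\bar x).$$
This combines continuous exponential weights in $x$ with follow-the-regularized-leader in $y$ (see Hazan, 2016), and it admits cuts as in the center-of-gravity method. Both algorithms halt if $Z=0$ or their budget runs out. They return the best feasible point evaluated.

**Cut Oracle.** At $\bar\theta$, a *cut oracle* selects $g=(a,v)$ with $\|a\|\le2G_c$, $\|v\|\le1$ and
$$F(\theta)\ge F(\bar\theta)+\langle g,\theta-\bar\theta\rangle-\varepsilon/4\qquad\text{for all }\theta\in X\times Y. \tag{2}$$
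It reveals $v$ and charges one call for each linear measurement of $a$. Lemma A.2 implements it with value feedback.

**Prediction and Audit.** HO-Audit predicts $a$ from $v$ and measures the residual
$$w=\sqrt\nu\,\Sigma^{1/2}a+b,\qquad b=\sqrt\nu\,\mathbb E_\pi\big[\langle v,y(x)-\bar y\rangle\,s(x)\big]. \tag{3}$$
The vector $b$ is known, so a measurement of $w$ costs one call. A small residual can be estimated from a few directions. A large one is measured completely, and the resulting cut makes enough progress to pay for this.

For $2\le P\le d-2$, let $\kappa=d/P$, and let $B$ be a random variable with $B/\kappa\sim\mathrm{Beta}(P/2,(d-P)/2)$. Define
$$q(w)=\frac1{\kappa\|w\|^2},\qquad \chi(w)=\mathbb E[B\mid B>q(w)]-1 .$$

> **Algorithm 1: one round of HO-Audit**, with parameters $P$ and $\eta$.
>
> 1. Evaluate $F(\bar\theta)$ and call the cut oracle at $\bar\theta$.
> 2. Draw a uniformly random orthonormal basis $u_1,\dots,u_d$. Measure $\hat w=\kappa\sum_{p\le P}\langle w,u_p\rangle u_p$.
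> 3. If $\|\hat w\|\le1$, set $\hat g=\big((\nu\Sigma)^{-1/2}(\hat w-b),\ v\big)$.
> 4. Otherwise **audit**. Measure the remaining directions, intersect $K$ with $\{\theta:\langle g,\theta-\bar\theta\rangle\le0\}$, and set $\hat g=\big(\chi(w)(\nu\Sigma)^{-1/2}w,\ 0\big)$.
> 5. Update $S\leftarrow S+\eta\hat g$.

All moments refer to the state at the start of the round. The factor $\chi(w)$ corrects the selection bias created by the test in Step 3.

**Multiplier Averaging.** HO-Average keeps $S=0$. It holds the client fixed during several server steps and then probes with their mean multiplier. Put $R=8/\sqrt\nu$ and $m=\lceil16R^2/\varepsilon^2\rceil$.

> **Algorithm 2: one round of HO-Average**, with small parameters $\delta$ and $\mu$.
>
> 1. Draw $x'\sim\mathcal N(\bar x,\delta^2I)$ and set $y_1=\bar y$.
> 2. For $j=1,\dots,m$, evaluate $F(\bar x,y_j)$ and obtain $(\lambda_j,v_j)$ at $(x',y_j)$. Let $y_{j+1}$ be the projection of $y_j-Rv_j/\sqrt m$ onto $\{y\in Y:\|y-\bar y\|\le R\}$.
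> 3. With $\bar\lambda=\frac1m\sum_j\lambda_j$, use $d+1$ probes to compute $\bar a_i=\langle\bar\lambda,f(x'+\mu e_i)-f(x')\rangle/\mu$ for $i\le d$.
> 4. Intersect $K$ with $\{(x,y):\langle\bar a,x-\bar x\rangle+\frac1m\sum_j\langle v_j,y-y_j\rangle\le-\varepsilon/2\}$.

## 4 Convergence Analysis

Throughout, $c,C,C_1,\dots$ are positive universal constants. Appendix A contains the proofs.

### 4.1 Assumptions

**Assumption 4.1 (Convexity and Lipschitz Continuity).** $F$ is jointly convex on $\mathbb R^{d+d_s}$, $G_c$-Lipschitz in $x$, and $G_s$-Lipschitz in $y$.

**Assumption 4.2 (Client Regularity).** For a known $\Gamma$, each coordinate $f_i$ is $\Gamma$-Lipschitz and $f_i+\frac\Gamma2\|\cdot\|^2$ is convex. Server calls satisfy $\|\lambda\|\le\Gamma$. Wherever $f$ is differentiable, they also satisfy $(\nabla f(x)^\top\lambda,v)\in\partial F(x,y)$.

The condition on $f$ covers clients with bounded first and second derivatives, as in Chen et al. The constant $\Gamma$ affects only the step $\mu$. HO-Audit does not need Assumption 4.2.

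Let $\mathcal Q_{\rm val}\ge\mathcal Q_{\rm plain}\ge\mathcal Q_{\rm avg}$ be the least call budgets with which a randomized algorithm finds an $\varepsilon$-optimal point of $X\times Y$ with probability at least $2/3$ on every instance. The worst case includes $d_s$, $\Gamma$ and the activation dimension. By scaling, these budgets depend only on $(d,r_c,r_s)$.

### 4.2 Properties of the Server State and the Estimator

**Proposition 4.3 (Concentration of the Server Response).** For every $v\in\mathbb R^{d_s}$,
$$\mathbb E_\pi e^{\langle v,y(x)-\bar y\rangle}\le e^{\|v\|^2/\nu}.$$
In particular, the vector $b$ in (3) satisfies $\|b\|\le\sqrt2$.

**Proposition 4.4 (Audited Estimator).** Fix the state and $g$, and let $\alpha$ be the probability that the round has no audit. Then
$$\mathbb E\hat g=\alpha g,\qquad \|(\nu\Sigma)^{1/2}\hat g_x\|\le3,\qquad 1-\alpha\le e^{1-q(w)},$$
where $\hat g_x$ is the client block of $\hat g$.

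**Proposition 4.5 (Progress of an Audit).** Suppose $w\neq0$. Let $W(x)=\langle g,\theta(x)-\bar\theta\rangle$ and $\sigma=\|w\|/(1+\|w\|)$. Then
$$\mathbb E_\pi\min\{1,\nu W_+^2\}\ge\frac{c\,\sigma^2}{\log^2(2/\sigma)} .$$

### 4.3 Main Results

**Theorem 4.6 (Value and Plain Feedback).** For all $d\ge1$ and $r_c,r_s\ge C$,
$$c\left(r_s^2+\frac{d\min\{r_c^2,\ d+\sqrt d\,r_s\}}{\log 2d}\right)\le\mathcal Q_{\rm plain}\le\mathcal Q_{\rm val}\le C\Big(r_s^2+d\min\{r_c^2,\ \ell^4d+\ell^2\sqrt d\,r_s\}\Big).$$

**Theorem 4.7 (Averaged Feedback).** In the same range,
$$c\left(r_s^2+\frac{d\min\{r_c^2,d\}}{\log 2d}\right)\le\mathcal Q_{\rm avg}\le C\big(r_s^2+d\min\{r_c^2,\ell d\}\big).$$

**Corollary 4.8 (Three Phases of Convergence).** Let $G_cR_c=G_sR_s=1$. Up to logarithmic factors, the best accuracy attainable with $N\ge d$ calls of value or plain feedback is
$$\sqrt{d/N}\ \text{ for }N\le d^2,\qquad d^{3/2}/N\ \text{ for }d^2\le N\le d^3,\qquad 1/\sqrt N\ \text{ for }N\ge d^3 .$$

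*Proof.* Put $r=r_c=r_s$ in Theorem 4.6. Up to logarithms, the complexity is $dr^2$ for $r\le\sqrt d$, then $d^{3/2}r$ until $r=d^{3/2}$, and $r^2$ afterwards. Solve for $1/r$. ∎

**Remark 4.9.** At $\varepsilon=1/d$, each block alone costs $\tilde\Theta(d^2)$ calls. Together they cost $\tilde\Theta(d^{5/2})$ with plain feedback and $\tilde\Theta(d^2)$ with averaged feedback. The random-direction guarantee is $O(d^3)$.

## 5 Discussions

**The Role of the Multiplier.** For a smooth loss, an HO-SFL probe and a loss difference estimate the same directional derivative. The theorems identify an advantage of the probe: it is linear in $\lambda$, so one set of forward passes serves many server steps. HO-Average changes the client model only $O(d\ell)$ times and uses $O(d^2\ell)$ probes in total, however large $r_s$ is.

**Small Servers.** Corollary 4.8 is a worst case over $d_s$. For fixed $d_s$ and high accuracy, Lemma A.4 with $n=d_s$ gives a lower bound of order $d\,d_s/\log 2d_s$ under plain feedback. Cutting-plane methods with full subgradients need only $\tilde O(d+d_s)$ calls. The factor $d$ therefore returns in that regime.

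**Limitations.** Our results assume joint convexity and exact full-batch evaluations. They do not improve the nonconvex stochastic theorem of Chen et al. We count oracle calls, and we do not bound the numerical precision or the server's cost of computing moments of $\pi$. HO-Audit also sends client points and directions explicitly, so its downlink is not dimension-free. The lower bounds concern the interfaces of Section 3.1, which do not expose raw activation vectors to the optimizer.

## 6 Conclusion

We determined the complexity of hybrid-order Lipschitz convex optimization up to logarithmic factors. A backprop-free client eventually allows the full first-order rate. With loss differences or plain probes, this takes about $d^3$ calls because coupling the blocks has a cost of its own. Averaging the multipliers removes that cost and lowers the threshold to about $d^2$.

## References

- Bobkov and Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*.
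- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Chen, Wu, Wang and Chen (2026). HO-SFL: Hybrid-order split federated learning with backprop-free clients and dimension-free aggregation. arXiv:2603.14773.
- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dorn et al. (2026). Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
- Duchi, Jordan, Wainwright and Wibisono (2015). Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*.
- Fomin and Gasnikov (2026). Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
- Garg, Kothari, Netrapalli and Sherif (2021). No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*.
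- Gladin et al. (2021). Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.
- Hazan (2016). *Introduction to Online Convex Optimization*.
- Kerger (2026). Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
- Kou, Chen, Yang and Shen (2026). Lean clients, full accuracy. arXiv:2601.09076.
- Kovalev, Gasnikov and Malinovsky (2022). An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439.
- Lee, Sidford and Vempala (2018). Efficient convex optimization with membership oracles. *COLT*.
- Lnu et al. (2026). HOSL. As discussed in Chen et al. (2026).
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Maurey (1991). Some deviation inequalities. *GAFA*.
- Nemirovski and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*.
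- Protasov (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*.
- Qin and Huang (2026). Backpropagation-free trunk training via the split forward gradients. arXiv:2607.16612.
- Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*.
- Xia and Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- Zhang, Zhang, Qi and Lin (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.

## Appendix A. Proofs

### A.1 Notation and Standard Facts

We write $\mathbb E[\xi;E]=\mathbb E[\xi\mathbf 1_E]$ and use the following results.

- **(F1)** Prékopa–Leindler: if nonnegative measurable functions satisfy $\varphi_0(\frac{x+x'}2)\ge\sqrt{\varphi_1(x)\varphi_2(x')}$ for all $x,x'$, then $\int\varphi_0\ge\sqrt{\int\varphi_1\int\varphi_2}$.
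- **(F2)** Marginals and survival functions of log-concave laws are log-concave. A centered log-concave real variable $\xi$ of variance at most one satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). Hence $\mathbb Ee^{t\xi}\le e^{Ct^2}$ for $|t|\le1/2$.
- **(F3)** A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb, 1976).
- **(F4)** An $n\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt n+t$. If $n\le d$, its least singular value is at least $\sqrt d-\sqrt n-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F5)** For $r\ge C$ and sufficiently large dimension, minimizing a 1-Lipschitz convex function on the unit ball to accuracy $1/r$, with probability $2/3$, takes at least $cr^2$ value-and-subgradient calls (Nemirovski and Yudin, 1983; Garg et al., 2021).

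By strong convexity in $y$, every $(x,y)\in K$ satisfies
$$\tfrac\nu2\|y\|^2+\langle S,(x,y)\rangle\ge\Phi(x)+\tfrac\nu2\|y-y(x)\|^2. \tag{4}$$

Fix a minimizer $(x^*,y^*)$ with value $F^*$, and let $\gamma=1/(8r_c)$. Define
$$U=\big((1-\gamma)x^*+\gamma X\big)\times\{y^*\},\qquad\theta^\circ=((1-\gamma)x^*,y^*),\qquad\Omega=-\log Z-\langle S,\theta^\circ\rangle .$$
On $U$ we have $F\le F^*+\varepsilon/4$. Initially $\Omega=0$. If $U\subseteq K$, Jensen's inequality over $U$ gives $Z\ge\gamma^de^{-\nu/2-\langle S,\theta^\circ\rangle}$. Thus
$$U\subseteq K\quad\Longrightarrow\quad\Omega\le3\nu/2. \tag{5}$$

### A.2 Proof of Proposition 4.3

We adapt the concentration argument of Maurey (1991) and Bobkov and Ledoux (2000) to the minimizer $y(x)$. The midpoint of $\theta(x)$ and $\theta(x')$ lies in $K$, so
$$\Phi\big(\tfrac{x+x'}2\big)\le\tfrac12\Phi(x)+\tfrac12\Phi(x')-\tfrac\nu8\|y(x)-y(x')\|^2 .$$
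Also $\frac12\langle v,z\rangle-\frac\nu8\|z\|^2\le\|v\|^2/(2\nu)$ for every $z$. Therefore (F1) applies to
$$\varphi_0=e^{-\Phi+\|v\|^2/(2\nu)},\qquad\varphi_{1},\varphi_2=e^{-\Phi\pm\langle v,y(\cdot)-\bar y\rangle},$$
and gives
$$\mathbb E_\pi e^{\langle v,y(x)-\bar y\rangle}\cdot\mathbb E_\pi e^{-\langle v,y(x)-\bar y\rangle}\le e^{\|v\|^2/\nu}.$$
The second factor is at least one by Jensen's inequality, which proves the first claim.

Expanding at zero gives $\operatorname{Var}_\pi\langle v,y(x)\rangle\le2\|v\|^2/\nu$. Since $s(x)$ has identity covariance, Cauchy–Schwarz yields $\|b\|\le\sqrt2$. ∎

### A.3 Proof of Proposition 4.4

If $w=0$, there is no audit and $\hat g=g$, so the claims follow from $\|b\|\le\sqrt2$. Otherwise put
$$B=\kappa\sum_{p\le P}\langle w,u_p\rangle^2/\|w\|^2 .$$
It has the stated scaled Beta law and mean one. Since $\|\hat w\|^2=\kappa B\|w\|^2$, an audit occurs exactly when $B>q:=q(w)$.

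**Mean.** We have $\langle\hat w,w\rangle=B\|w\|^2$. Invariance under orthogonal maps fixing $w$ then gives $\mathbb E[\hat w\mid B]=Bw$. Hence
$$\mathbb E[\hat w;B\le q]+(1-\alpha)\chi(w)w=\big(\mathbb EB-(1-\alpha)\big)w=\alpha w .$$
It follows that $\mathbb E\hat g_x=\alpha(\nu\Sigma)^{-1/2}(w-b)=\alpha a$. The server block has mean $\alpha v$.

**Size.** Both Beta parameters are at least one, so $\psi(t)=\Pr(B>t)$ is log-concave, with $\psi(0)=1$. Thus $\psi(q+t)\le\psi(q)\psi(t)$. Integrating in $t$ gives $\mathbb E[B-q\mid B>q]\le1$. Together with $B\le\kappa$, this yields
$$0\le\chi(w)\le\min\{q,\kappa\}\le\sqrt{q\kappa}=1/\|w\| .$$
So $\|(\nu\Sigma)^{1/2}\hat g_x\|$ is at most $1$ in an audit and at most $1+\sqrt2$ otherwise.

**Audit probability.** If $\psi(q)=e^{-u}>0$, log-concavity gives $\psi(t)\ge e^{-ut/q}$ on $[0,q]$. Therefore
$$1=\int_0^\infty\psi\ge\frac{q(1-e^{-u})}u\ge\frac q{1+u},$$
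so $u\ge q-1$. ∎

### A.4 Proof of Proposition 4.5

All expectations are under $\pi$. By (3),
$$\sqrt\nu\,W=\langle w-b,s\rangle+\sqrt\nu\langle v,y(x)-\bar y\rangle,\qquad\mathbb E[\sqrt\nu\,Ws]=w .$$
Set $V=\sqrt\nu W/(1+\|w\|)$ and $\xi=\langle w,s\rangle/\|w\|$. Then $\mathbb EV=0$ and $\mathbb E[V\xi]=\sigma$.

By (F2) and Proposition 4.3, both $|V|$ and $|\xi|$ have tails bounded by $Ce^{-ct}$. We may therefore choose $\tau=C\log(2/\sigma)\ge1$ with
$$\mathbb E[|V\xi|;|\xi|>\tau]\le\sigma/2,\qquad\mathbb E[V;V>\tau]\le\sigma/(8\tau).$$
The first bound gives $\mathbb E|V|\ge\sigma/(2\tau)$, so $\mathbb EV_+\ge\sigma/(4\tau)$. The second then gives $\mathbb E[V;0<V\le\tau]\ge\sigma/(8\tau)$. Consequently,
$$\mathbb E[V;0<V\le1]\ge\frac\sigma{16\tau}\qquad\text{or}\qquad\Pr(V>1)\ge\frac\sigma{16\tau^2}.$$
In either case $\mathbb E\min\{1,V_+^2\}\ge\sigma^2/(256\tau^2)$. Finally, $\nu W_+^2\ge V_+^2$. ∎

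### A.5 Finite Differences

As in Lee et al. (2018), we differentiate at a random nearby point.

**Lemma A.1.** Let $\varphi$ be $\Gamma$-Lipschitz with $\varphi+\frac\Gamma2\|\cdot\|^2$ convex. For $x'\sim\mathcal N(\bar x,\delta^2I)$ and a unit vector $e$,
$$\mathbb E\left|\frac{\varphi(x'+\mu e)-\varphi(x')}\mu-\langle\nabla\varphi(x'),e\rangle\right|\le\Gamma\mu(1+1/\delta).$$

*Proof.* The gradient exists almost surely. By the convexity assumption, the expression inside the absolute value is at least $-\Gamma\mu/2$. Its mean is the same expression for the Gaussian smoothing of $\varphi$, whose gradient is $(\Gamma/\delta)$-Lipschitz. The mean is therefore at most $\Gamma\mu/(2\delta)$. Now use $|t|=t+2\max\{-t,0\}$. ∎

**Lemma A.2.** Fix $\beta>0$, and suppose that measurements are taken along members of a basis drawn beforehand. Value feedback simulates a cut oracle whose choice of $g$ is independent of that basis, except with probability $\beta$. It uses one call, plus one per measurement.

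*Proof.* Draw independent $x'\sim\mathcal N(\bar x,\delta^2I)$ and $\zeta\sim\mathcal N(0,\delta^2I)$. Obtain $v$ at $(x',\bar y)$. Almost surely $a_0=\nabla_xF(x',\bar y)$ exists. Every partial subgradient of a finite convex function extends to a joint subgradient, so $(a_0,v)\in\partial F(x',\bar y)$.

The pair $(a_0+\zeta,v)$ satisfies (2) with error $2G_c\|x'-\bar x\|+2\|\zeta\|$. Choose $\delta$ so that this error exceeds $\varepsilon/4$ with probability at most $\beta/2$. Define the ideal cut oracle to use this pair when the error is at most $\varepsilon/4$, and an exact subgradient at $\bar\theta$ otherwise. The norm bounds hold because $\varepsilon\le G_c$.

Normalize the basis vectors, and answer the measurement along $e$ by
$$\frac{F(x'+\mu e,\bar y)-F(x',\bar y)}\mu+\langle\zeta,e\rangle .$$
These are exact measurements of $\tilde a+\zeta$, where $\tilde a$ is the vector determined by all $d$ difference quotients. By Lemma A.1, we can choose $\mu$, depending on the basis but not on $F$, so that $\mathbb E\|\tilde a-a_0\|\le\beta\delta/2$.

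Given $x'$ and the basis, the laws of $\tilde a+\zeta$ and $a_0+\zeta$ are within total variation distance $\|\tilde a-a_0\|/\delta$. A maximal coupling completes the proof. ∎

We always take $\beta$ so small that the whole run is simulated with probability at least $0.99$.

### A.6 Upper Bound in Theorem 4.6

**The bound $O(r_s^2+dr_c^2)$.** This part is classical. Run projected stochastic gradient descent from the origin with the estimate $(d\langle a,u\rangle u,\ v)$, where $u$ is uniform on the sphere. Use steps $1/(2G_c\sqrt{dT})$ in $x$ and $1/\sqrt T$ in $y$.

By (2) and the usual regret bound in each block, the averaged iterate has expected error at most
$$(2G_c\sqrt d+1)/\sqrt T+\varepsilon/4 .$$
This is at most $0.3\varepsilon$ for $T=C(r_s^2+dr_c^2)$, and Markov's inequality applies.

**One round of HO-Audit.** Add dummy coordinates if needed, so that $d\ge4$. Let $J$ be the indicator of an audit, and mark the new state by $+$. We claim that
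$$\Phi^+(x)\ge\Phi(x)+\eta\langle\hat g,\theta(x)\rangle-\frac{\eta^2}{2\nu}+\frac\nu2JW_+(x)^2. \tag{6}$$
Without an audit, this follows from (4) by completing the square and using $\|v\|\le1$. In an audit, $\hat g$ has zero server block, and every $(x,y)\in K^+$ satisfies
$$\|y-y(x)\|\ge\langle v,y(x)-y\rangle\ge W(x).$$
So (4) gives (6) in this case too.

Integrating (6) and applying Cauchy–Schwarz,
$$\frac{Z^+}Z\le e^{-\eta\langle\hat g,\bar\theta\rangle+\eta^2/(2\nu)}\Big(\mathbb E_\pi e^{-2\eta\langle\hat g,\theta(x)-\bar\theta\rangle}\Big)^{1/2}\Big(\mathbb E_\pi e^{-J\nu W_+^2}\Big)^{1/2}.$$
Suppose $\eta\le\sqrt\nu/24$. Split the first expectation between the two blocks by Cauchy–Schwarz. Proposition 4.4 and (F2) bound the client factor by $e^{C\eta^2/\nu}$, and Proposition 4.3 does the same for the server factor. Since $1-e^{-t}\ge\frac12\min\{1,t\}$, there is $C_1\ge1$ with
$$\Omega^+-\Omega\ge\eta\langle\hat g,\bar\theta-\theta^\circ\rangle-\frac{C_1\eta^2}\nu+\frac J4\,\mathbb E_\pi\min\{1,\nu W_+^2\}. \tag{7}$$

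Call a round *heavy* if $q(w)\le2\ell$, that is, $\|w\|^2\ge1/(2\kappa\ell)$. By Proposition 4.5, the last term of (7) in a heavy audit is at least
$$\Delta:=\frac1{C_2\kappa\ell^3}.$$
By Proposition 4.4, any other round is audited with probability at most $e^{1-2\ell}\le1/d$.

**Parameters.** By enlarging $G_s$ before rescaling, assume $r_s\ge C_3\sqrt d\,\ell^2$, where $C_3=\max\{4,C_2\}$. Choose
$$\eta=\frac{\nu\varepsilon}{8C_1},\qquad P=\max\Big\{2,\Big\lceil\frac{d^{3/2}\ell^2}{r_s}\Big\rceil\Big\}.$$
Then $\eta\le\sqrt\nu/24$, $2\le P\le d-2$, and $\kappa\le r_s/(\sqrt d\,\ell^2)$. Moreover,
$$\frac{\eta\varepsilon}\Delta=\frac{C_2\kappa d\ell^4}{8C_1r_s^2}\le\frac{C_2\sqrt d\,\ell^2}{8C_1r_s}\le1 .$$

**Drift.** Let $T$ be the number of rounds completed before $\bar\theta$ is first $\varepsilon$-optimal. Let $H$ count the heavy audits among them.

In each of these rounds, (2) gives $\langle g,\bar\theta-\theta\rangle\ge\varepsilon/2$ for all $\theta\in U$. Hence $U$ survives every cut, and (5) remains valid. Condition on the state and on $g$. By Proposition 4.4, the first two terms of (7) have expectation at least $\alpha\eta\varepsilon/2-\eta\varepsilon/8$.

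If the round is not heavy, then $\alpha\ge3/4$. If it is heavy, the last term of (7) has expectation at least $(1-\alpha)(\eta\varepsilon+\Delta)/2$. In both cases,
$$\mathbb E[\Omega^+-\Omega]\ge\frac{\eta\varepsilon}4+\frac\Delta2\Pr(\text{heavy audit}).$$
Sum this up to round $\min\{T,t\}$, use (5), and let $t\to\infty$. We obtain
$$\mathbb ET\le48C_1r_s^2,\qquad\mathbb EH\le3C_2\kappa d\ell^4\le3C_2\sqrt d\,\ell^2r_s .$$

**Cost.** A round uses $P+2$ calls, and an audit at most $d$ more. Audits in rounds that are not heavy cost at most one call per round in expectation. The expected cost until an $\varepsilon$-optimal point is evaluated is therefore at most
$$(P+3)\mathbb ET+d\,\mathbb EH+1=O(r_s^2+d^{3/2}\ell^2r_s).$$
Stop at four times this bound. Markov's inequality and Lemma A.2 give success probability at least $0.74$. Undoing the enlargement of $r_s$ adds $O(d^2\ell^4)$. ∎

### A.7 Upper Bound in Theorem 4.7

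The bound $O(r_s^2+dr_c^2)$ was proved above. For HO-Average, $f$ is almost surely differentiable at $x'$, and then $(\nabla f(x')^\top\lambda_j,v_j)\in\partial F(x',y_j)$. Average these subgradient inequalities. For every $(x,y)\in X\times Y$,
$$F(x,y)\ge\frac1m\sum_jF(\bar x,y_j)+\langle\bar a,x-\bar x\rangle+\frac1m\sum_j\langle v_j,y-y_j\rangle-E,$$
where $E=2G_c\|x'-\bar x\|+2\|\bar a-\nabla f(x')^\top\bar\lambda\|$.

Apply Lemma A.1 to every entry of the Jacobian, and use $\|\bar\lambda\|\le\Gamma$. Choosing $\delta$ and then $\mu$ small makes $E\le\varepsilon/4$ in all of the first $\lceil5\nu\rceil$ rounds with probability $0.99$. Work on this event. A round that evaluates no $\varepsilon$-optimal point then keeps $U$ inside $K$.

It remains to show that every round shrinks $Z$. The regret bound for projected gradient descent gives
$$\frac1m\sum_j\langle v_j,y_j-y\rangle\le\frac R{\sqrt m}\le\frac\varepsilon4\qquad\text{for }y\in Y,\ \|y-\bar y\|\le R .$$
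Thus the closed convex set
$$Y'=\Big\{y\in Y:\frac1m\sum_j\langle v_j,y-y_j\rangle\le-\varepsilon/2\Big\}$$
misses the ball of radius $R$ about $\bar y$. Choose a unit vector $e$ with $\langle e,y-\bar y\rangle\ge R$ on $Y'$.

By (F2), the event $\langle\bar a,x-\bar x\rangle\ge0$ has $\pi$-measure at least $1/e$. By Proposition 4.3, the event $\langle e,y(x)-\bar y\rangle>R/2$ has measure at most $e^{-\nu R^2/16}=e^{-4}$. So the first holds and the second fails on a set of measure at least $1/3$.

For such $x$, any $(x,y)\in K^+$ has $y\in Y'$, and hence $\|y-y(x)\|\ge R/2$. By (4), $\Phi^+(x)\ge\Phi(x)+8$. Since $\Phi^+\ge\Phi$ everywhere, $Z^+\le0.7Z$.

With $S=0$, (5) says that $Z\ge e^{-3\nu/2}$ while $U\subseteq K$. Therefore one of the first $\lceil5\nu\rceil$ rounds evaluates an $\varepsilon$-optimal point. The cost is $O(\nu(m+d))=O(r_s^2+d^2\ell)$. ∎

### A.8 Lower Bounds in Theorems 4.6 and 4.7

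**Lemma A.3.** Let $A\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. On instance (1), let a server call return $\lambda=e_i$ and $v=\frac1n\mathbf 1-e_i$, where $i$ is the least maximizing index. If a deterministic algorithm makes $N$ calls of plain feedback and outputs $\hat x$ with $\|\hat x\|\le1$, then
$$\mathbb E\Big\langle\sum_ia_i,\hat x\Big\rangle^2\le n+4(N+1)\log2n .$$

*Proof.* Call $t$ reveals exactly an index $i_t$ and the number $\langle a_{i_t},x_t\rangle$. Let $\Pi$ be the resulting transcript.

For each fixed $\iota\in[n]^N$, consider the *forced run*, which answers call $t$ using row $\iota_t$ whether or not that row is the correct one. Extend the algorithm arbitrarily to inconsistent transcripts. A forced run is a sequence of adaptive linear measurements of $A$, with transcript $\Pi_\iota$. The true run is one of these $n^N$ runs.

**The rows remain independent.** Given $\Pi_\iota$, the matrix $A$ is a Gaussian conditioned on linear equations that each involve a single row. Its rows are therefore independent.

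The sequence $\iota$ is the true one exactly when two conditions hold. First, at each probe, $\iota_t$ is the requested row. This is determined by $\Pi_\iota$. Second, at each server call $(x_t,y_t)$,
$$\langle a_i,x_t\rangle-y_{t,i}\le\langle a_{\iota_t},x_t\rangle-y_{t,\iota_t}\qquad\text{for all }i,$$
with strict inequality for $i<\iota_t$. The right side is determined by $\Pi_\iota$, so these are separate convex constraints on the rows. This is the rectangle property familiar from communication complexity.

Hence, given $\Pi$, the rows are independent. By (F3), applied within the measured affine subspaces, each has covariance at most $I$.

Let $M=\mathbb E[A\mid\Pi]$, with rows $M_i$. For $i\ne j$, conditional independence gives $\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle a_i,a_j\rangle=0$. Splitting into conditional mean and variance,
$$\mathbb E\Big\langle\sum_ia_i,\hat x\Big\rangle^2\le n+\mathbb E\Big\|\sum_iM_i\Big\|^2=n+\mathbb E\|M\|_F^2 .$$

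**The conditional mean is small.** Put $D(\Pi)=M/\|M\|_F$, and let $D$ be any fixed unit matrix where this is undefined. By Jensen's inequality,
$$\mathbb E\|M\|_F^2\le\mathbb E\langle A,D(\Pi)\rangle^2\le\mathbb E\max_\iota\langle A,D(\Pi_\iota)\rangle^2 .$$
For fixed $\iota$, regard $D(\Pi_\iota)$ as one more adaptive measurement. After Gram–Schmidt, each new measurement is a standard Gaussian independent of the past. So $\langle A,D(\Pi_\iota)\rangle^2$ is stochastically dominated by $\chi^2_{N+1}$.

Since $\mathbb Ee^{\chi^2_{N+1}/4}=2^{(N+1)/2}$, the expected maximum is at most
$$4\log\big(n^N2^{(N+1)/2}\big)\le4(N+1)\log2n .\qquad∎$$

**Lemma A.4.** There is a universal $d_0$ with the following property. Let $d\ge d_0$, $n\ge1$ and $r_c\ge8\sqrt n\,(1+\sqrt{(\log n)/d})$. Suppose that either

1. $n\le d/16$, or
2. $n>d/16$ and $r_s\ge40n/\sqrt d$.

Then, with $d_s=n$, plain feedback requires $N+1\ge nd/(256\log2n)$. In case 1, the same bound holds for averaged feedback.

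*Proof.* Set $R_c=G_s=1$, $\varepsilon=\frac14\sqrt{d/n}$, $G_c=r_c\varepsilon$ and $R_s=r_s\varepsilon$. Write $a_{\rm av}=\frac1n\sum_ia_i$.

For large $d_0$, (F4) and a union bound show that the following hold together with probability at least $3/4$:

- $\max_i\|a_i\|\le2\sqrt d+2\sqrt{\log n}\le G_c$;
- $\|a_{\rm av}\|\ge2\varepsilon$;
- $\|A\|\le2(\sqrt n+\sqrt d)$;
- in case 1, the least singular value of $A$ is at least $\sqrt d/2$.

On this event, $F_A$ satisfies both assumptions. Its minimum is also at most $-2\varepsilon$:

- In case 1, take $y=0$ and $x=-A^\dagger\mathbf 1/\|A^\dagger\mathbf 1\|$. Every coordinate of $Ax$ is at most $-\sqrt d/(2\sqrt n)=-2\varepsilon$.
- In case 2, take $x=-a_{\rm av}/\|a_{\rm av}\|$ and $y=Ax$. Then $\|y\|\le10\sqrt n\le R_s$ and $F_A(x,y)=-\|a_{\rm av}\|$.

A maximum is at least a mean, so $F_A(x,y)\ge\langle a_{\rm av},x\rangle$ everywhere. An $\varepsilon$-optimal output therefore satisfies
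$$\Big\langle\sum_ia_i,\hat x\Big\rangle^2\ge n^2\varepsilon^2=nd/16 .$$
A correct algorithm achieves this with probability at least $\frac34\cdot\frac23=\frac12$. Apply Lemma A.3 for each value of its random seed to get
$$nd/32\le n+4(N+1)\log2n .$$
The claim follows for $d\ge64$.

For averaged feedback in case 1, use the scalar activation $f(x)=\max_i\langle a_i,x\rangle$ and the server map $h(z,y)=z$. Every call is simulated by one server call to $F_A$ at $(x,0)$, so the same argument applies. ∎

**Completing the proofs.** An objective that ignores $x$ gives the lower bound $cr_s^2$ for every form of feedback, by (F5). This already proves both lower bounds when $d<d_0$.

For $d\ge d_0$ and Theorem 4.6, take
$$n=\left\lfloor\min\Big\{\frac{r_c^2}{256},\ \max\Big\{\frac d{16},\frac{\sqrt d\,r_s}{40}\Big\},\ d^2\Big\}\right\rfloor .$$
Then $n\ge1$ and $\log n\le d$, so Lemma A.4 applies and gives $N+1\ge c\,nd/\log2d$. If the minimum is not attained by $d^2$, this is the second term of the lower bound. If it is attained by $d^2$, then $r_s\ge d^{3/2}$, and the second term is at most $2r_s^2$. Combining with $N\ge cr_s^2$ proves Theorem 4.6.

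For Theorem 4.7, take $n=\lfloor\min\{r_c^2/256,\ d/16\}\rfloor$ and use case 1 of Lemma A.4 in the same way. ∎
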